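# Lipschitz and sharp Hölder stability of the multi-source Weber problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuong, Wen, Yao and Yen proved that the global solution map of the Euclidean multi-source Weber problem is upper semicontinuous at every data set with pairwise distinct demand points. We show that it is upper Lipschitz there, and we find the best estimate of this kind for all $\ell_p$ distances, $1<p<\infty$. The weights are fixed and the demand points are perturbed. In dimension $n\ge3$, the upper Lipschitz property holds at all data sets with distinct points if and only if $p\le(3+\sqrt5)/2$. In the plane, the threshold is $p=3$. Beyond the thresholds we determine the best Hölder exponent. If demand points may coincide, the best exponent for $n\ge2$ is $\min\{p,2\}/(p+1)$. For $p$ up to the threshold, we also characterize the data sets at which the map is upper Lipschitz. Localized versions of the upper estimates hold for the local solution map.

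*2020 Mathematics Subject Classification.* 90B85, 90C26, 90C31.

*Key words and phrases.* Multi-source Weber problem, $\ell_p$ distance, global solution map, upper Lipschitz continuity, Hölder exponent, local solution map.

## 1. Introduction

The *single-source Weber problem* asks for a facility that minimizes a weighted sum of distances to finitely many demand points in $\mathbb R^n$. In the *multi-source Weber problem*, $k$ facilities are placed and each demand point is served by a nearest one. Euclidean and $\ell_p$ distances are the classical choices; see Cooper [2], Kuhn [9], and Love et al. [12]. Global and local solutions of the Euclidean problem are described in [3, 4].

Cuong, Wen, Yao and Yen [5] studied how the Euclidean problem depends on its demand points. By their Theorem 4.1, the global solution map is upper semicontinuous wherever these points are pairwise distinct. Their question (Q1) asks whether distinctness is needed. Hai et al. [8, Theorem 4.6] obtained the same conclusion, under the same hypothesis, for Minkowski gauges and unit weights. Semicontinuity has also been studied for set-valued targets [11] and for a regularized model [7].

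Semicontinuity gives no rate for the solutions. For sum-of-squares clustering, where facilities are given by an explicit formula, an upper Lipschitz estimate was proved in [6]. For the Euclidean Weber problem with a non-collinear cluster, comparing optimal values and using quadratic growth (see [1, Section 4.4] and [13]) gives the exponent $1/2$. The implicit function theorem does better, but it does not apply to a facility located at a demand point.

We prove that, under the hypothesis of [5, Theorem 4.1], the global solution map for the $\ell_p$ distance is upper Hölder of order $\alpha(p,n)$. Here $\alpha(p,1)=1$, $\alpha(p,2)=\min\{1,2/(p-1)\}$, and for $n\ge3$

$$
\alpha(p,n)=\begin{cases}
1, & 1<p\le \frac{3+\sqrt5}{2},\\[2pt]
p/(p-1)^2, & \frac{3+\sqrt5}{2}\le p\le 2+\sqrt2,\\[2pt]
p/(2p-1), & 2+\sqrt2\le p\le\frac{5+\sqrt{17}}2,\\[2pt]
2/(p-1), & p\ge\frac{5+\sqrt{17}}2 .
\end{cases}
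$$

Equivalently,

$$
\alpha(p,n)=\min\Big\{1,\ \frac2{p-1},\ \max\Big\{\frac p{(p-1)^2},\frac p{2p-1}\Big\}\Big\}\qquad(n\ge3).\tag{1.1}
$$

These exponents are best possible. In particular, the Euclidean solution map is upper Lipschitz, with no assumption of uniqueness or non-collinearity.

We also treat coinciding demand points. The map is upper semicontinuous exactly when at least $k$ demand points are distinct, which answers (Q1) for [5, Theorem 4.1]. When $\alpha(p,n)=1$, we give a necessary and sufficient condition for the upper Lipschitz property. Its proof uses a lemma that makes a prescribed optimal clustering beat its competitors by a first-order margin.

Section 2 fixes the notation, and Section 3 treats a single cluster. Section 4 contains the main theorem and the examples showing its sharpness. The Lipschitz criterion is proved in Section 5. Local solutions are considered in Section 6, and Section 7 lists two open questions.

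## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm. Fix $1<p<\infty$, and put $q=p/(p-1)$ and $\beta=\min\{p,2\}$. Let $N$ and $N_*$ be the $\ell_p$ and $\ell_q$ norms on $\mathbb R^n$. The word "nearest" refers to $N$.

The notation $A\lesssim B$ means $A\le LB$, with $L$ independent of the small perturbation under consideration. We write $A\asymp B$ if $A\lesssim B\lesssim A$.

### 2.1. The $\ell_p$ norm

Let $\varphi(t)=\operatorname{sign}(t)|t|^{p-1}$, applied to vectors coordinatewise. The gradient of $N$ at $\xi\ne0$ is
$$D(\xi)=\varphi(\xi)/N(\xi)^{p-1}.$$
It is the only vector $\omega$ with $N_*(\omega)\le1$ and $\langle\omega,\xi\rangle=N(\xi)$. The map $D$ is constant on open rays from the origin, and it is a bijection between the unit spheres of $N$ and $N_*$. Away from the origin it is locally Hölder of order $\beta-1$. If $N(u)=N(u')=1$, then

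$$
0\le1-\langle D(u'),u\rangle\le\langle\varphi(u')-\varphi(u),u'-u\rangle\lesssim\|u'-u\|^\beta.\tag{2.1}
$$

Let $Z_\xi$ be the projection that keeps the coordinates at which $\xi$ vanishes and sets the others to zero.

**Lemma 2.1.** *For $\xi\neq0$ there is a symmetric positive semidefinite matrix $H_\xi$, with kernel $\{v\mid v-Z_\xi v\in\mathbb R\xi\}$, such that for small $w$*
$$D(\xi+w)-D(\xi)=H_\xi w+N(\xi)^{1-p}\varphi(Z_\xi w)+E(w),$$
*where*
$$\|E(w)\|\lesssim\|w\|\,\|H_\xi w\|+\|w\|^p,\qquad |\langle E(w),v\rangle|\lesssim(\|H_\xi w\|^2+\|w\|^p)\|v\|\quad(v\in\ker H_\xi).$$

*Proof.* Put $w'=w-Z_\xi w$. Since $N(\xi+w)^p=N(\xi+w')^p+N(Z_\xi w)^p$, we have
$$D(\xi+w)=D(\xi+w')+N(\xi)^{1-p}\varphi(Z_\xi w)+O(\|w\|^p).$$
The function $w\mapsto N(\xi+w')$ is smooth near $0$. Let $H_\xi$ be its Hessian at $0$. On the support of $\xi$, this is a positive multiple of $\operatorname{diag}(|\xi_l/N(\xi)|^{p-2})-D(\xi)D(\xi)^\top$. The Cauchy–Schwarz inequality gives semidefiniteness and the stated kernel.

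Write $w'=\lambda\xi+h$ with $h\perp\xi$. Then $\|h\|\asymp\|H_\xi w\|$ and
$$D(\xi+w')=D\Big(\xi+\frac h{1+\lambda}\Big)=D(\xi)+\frac{H_\xi w}{1+\lambda}+O(\|h\|^2).$$
Both bounds follow, because $\lambda=O(\|w\|)$ and $H_\xi w\perp\ker H_\xi$. □

### 2.2. The multi-source Weber problem

Let $I=\{1,\dots,m\}$, let $1\le k\le m$, and fix weights $s_i>0$. For data $a=(a^1,\dots,a^m)\in\mathbb R^{nm}$, consider

$$
\min\Big\{f(x,a)=\sum_{i\in I}s_i\min_{1\le j\le k}N(x^j-a^i)\ \Big|\ x=(x^1,\dots,x^k)\in\mathbb R^{nk}\Big\}.\tag{2.2}
$$

Its optimal value, global solution set and local solution set are $v(a)$, $\mathbf S(a)$ and $\mathbf S_1(a)$. The problem of [5] is the case $p=2$. The distinct points among $a^1,\dots,a^m$ are called the *sites* of $a$.

For $C\subset I$, let $M(C,a)$ be the set of minimizers of
$$g_C(z,a)=\sum_{i\in C}s_iN(z-a^i).$$
It is $\mathbb R^n$ if $C=\emptyset$, and nonempty and compact otherwise. If the points $a^i$, $i\in C$, are not collinear, then $g_C(\cdot,a)$ is strictly convex and $M(C,a)$ is a singleton.

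By the usual convex optimality condition (see [9, 12]), $z\in M(C,a)$ if and only if there are vectors $\omega^i$ with

$$
N_*(\omega^i)\le1,\qquad \omega^i=D(a^i-z)\ \text{ if }a^i\ne z,\qquad\sum_{i\in C}s_i\omega^i=0.\tag{2.3}
$$

Equivalently, $N_*(R)\le\sigma$, where

$$
C_0=\{i\in C\mid a^i=z\},\qquad\sigma=\sum_{i\in C_0}s_i,\qquad R=\sum_{i\in C\setminus C_0}s_iD(a^i-z).\tag{2.4}
$$

**Definition 2.2.** The set $C$ is *critical* at $a$ if its demand points are not collinear and, at the unique point $z\in M(C,a)$, one has $|C_0|\ge2$ and $N_*(R)=\sigma$.

No set is critical when the demand points are pairwise distinct.

A *clustering* is a partition $P=(P_1,\dots,P_k)$ of $I$ into possibly empty *clusters*. Put $f_P(x,a)=\sum_jg_{P_j}(x^j,a)$. Let $v_P(a)$ be the minimum of $f_P(\cdot,a)$. It is attained exactly on $M(P,a)=\prod_jM(P_j,a)$. We call $P$ *active* at $(x,a)$ if $f_P(x,a)=f(x,a)$, and *optimal* at $a$ if $v_P(a)=v(a)$. Since $f=\min_Pf_P$,

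$$
\mathbf S(a)=\bigcup\{M(P,a)\mid P\text{ is optimal at }a\}.\tag{2.5}
$$

An optimal $P$ is active at every point of $M(P,a)$. If $P$ is active at a local solution $x$, then $x$ locally minimizes the convex function $f_P(\cdot,a)$, so $x\in M(P,a)$. If this $x$ is a global solution, then $P$ is optimal.

**Remark 2.3** (cf. [11, Theorem 4.9]). If $a$ has at least $k$ sites, then every global solution has pairwise distinct facilities, and every optimal clustering has nonempty clusters. Otherwise one facility could be deleted at no cost. The other facilities would miss a site, and placing the deleted one there would lower the cost.

### 2.3. Quantitative continuity properties of multifunctions

**Definition 2.4.** Let $F$ be a multifunction between Euclidean spaces, and let $0<\gamma\le1$. It is *upper Hölder of order $\gamma$* at $\bar a$ if there is $L$ such that
$$\operatorname{dist}(y,F(\bar a))\le L\|a-\bar a\|^\gamma$$
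for all $a$ near $\bar a$ and all $y\in F(a)$. For $\gamma=1$ this is the *upper Lipschitz* property of Robinson [14]. If the inequality is required only for $y$ near a given $\bar x\in F(\bar a)$, then $F$ is *calm of order $\gamma$* at $(\bar a,\bar x)$.

## 3. Upper Hölder continuity of the map M(C, .)

We first estimate the displacement of one facility whose cluster is fixed.

**Theorem 3.1.** *For every $C\subset I$ and $\bar a\in\mathbb R^{nm}$, the map $M(C,\cdot)$ is upper Hölder of order $\beta/(p+1)$ at $\bar a$. If $C$ is not critical at $\bar a$, it is upper Hölder of order $\alpha(p,n)$.*

*Proof.* We may assume $C\neq\emptyset$. Write $g=g_C(\cdot,\bar a)$. If $\|a^i-\bar a^i\|\le\varepsilon$ for all $i$ and $y\in M(C,a)$, then
$$g(y)\le\min g+O(\varepsilon).\tag{3.1}$$

**Claim 1.** *If the points $\bar a^i$, $i\in C$, are collinear, then $M(C,\cdot)$ is upper Lipschitz at $\bar a$.*

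After a translation and a permutation of coordinates, the points lie on a line $\mathbb Rd$ with $d_1=1=\max_l|d_l|$. Suppose that $y_l-d_ly_1>2\varepsilon$ for some $l$. Then each vector $w=y-a^i$, $i\in C$, satisfies $w_l>d_lw_1$. Hence $w\ne0$ and $\varphi(w_l)>\varphi(d_l)\varphi(w_1)$. The linear form $\omega\mapsto\omega_l-\varphi(d_l)\omega_1$ is therefore positive at every $D(y-a^i)$, contrary to (2.3). The inequality $y_l-d_ly_1<-2\varepsilon$ is excluded in the same way.

Thus $y-y_1d=O(\varepsilon)$. The case $\varepsilon=0$ shows that $M(C,\bar a)\subset\mathbb Rd$. On this line $g$ is convex and piecewise affine, so by (3.1)
$$\operatorname{dist}(y_1d,M(C,\bar a))\lesssim g(y_1d)-\min g\lesssim\varepsilon.$$
This proves the claim.

Now let the points be non-collinear. We may take $M(C,\bar a)=\{0\}$. Define $C_0,\sigma,R$ by (2.4) for $\bar a$ and $z=0$.

Suppose that one of the asserted orders, say $\gamma$, fails. Then there is a sequence of triples $(a,y,\varepsilon)$ as above with $\varepsilon\to0$ and $\rho/\varepsilon^\gamma\to\infty$, where $\rho=N(y)$. We have $\varepsilon=o(\rho)$, and $\rho\to0$ by (3.1). If $C_0=\{i\}$, we translate $y$ and all perturbed points by $-a^i$ and double $\varepsilon$. This preserves these properties and makes $a^i=0$. Passing to a subsequence, we assume that $u=y/\rho$ converges to a vector $e$.

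Put $\xi^i=-\bar a^i$ and $w^i=y+\bar a^i-a^i$, so that $y-a^i=\xi^i+w^i$ and $w^i/\rho\to e$. Let
$$\Phi=\sum_{i\in C\setminus C_0}s_i\big(D(\xi^i+w^i)-D(\xi^i)\big).$$
Eventually $y\ne a^i$ for all $i\in C$, and (2.3) reads $\sum_{i\in C_0}s_iD(w^i)-R+\Phi=0$. In the limit we get $R=\sigma D(e)$. Hence

$$
\Phi=\sum_{i\in C_0}s_i\big(D(e)-D(w^i)\big).\tag{3.2}
$$

Set $\theta=(\varepsilon/\rho)^\beta$ if $|C_0|\ge2$, and $\theta=0$ otherwise. Since $N_*(R)=\sigma$, we have $\theta=0$ unless $C$ is critical. Pairing (3.2) with $u$ and using (2.1), we obtain

$$
\sigma\big(1-\langle D(e),u\rangle\big)+\langle\Phi,u\rangle\lesssim\theta.\tag{3.3}
$$

For $i\in C\setminus C_0$, write $H_i=H_{\xi^i}$, $Z_i=Z_{\xi^i}$ and $c_i=s_iN(\xi^i)^{1-p}$. With sums over these indices, put
$$H=\sum s_iH_i,\qquad K=\ker H=\bigcap\ker H_i,\qquad\Psi=\sum c_i\varphi(Z_ie),\qquad\nu=N(Z_eu).$$
Then $\langle\Psi,e\rangle=\sum c_iN(Z_ie)^p\ge0$. If $He=0$ and all $Z_ie=0$, every $\xi^i$ is parallel to $e$. Non-collinearity therefore gives

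$$
\langle He,e\rangle+\langle\Psi,e\rangle>0.\tag{3.4}
$$

**Claim 2.** *If $p\le2$, then $\rho\lesssim\theta$.*

By Lemma 2.1,
$$\Phi=\rho He+\sum c_i\varphi(Z_iw^i)+o(\rho).\tag{3.5}$$
If $\langle\Psi,e\rangle>0$, then $\langle\Phi,u\rangle\gtrsim\rho^{p-1}\ge\rho$, and (3.3) gives the claim.

Otherwise all $Z_ie$ vanish and $\langle He,e\rangle>0$. Then (3.5) gives $\langle\Phi,e\rangle>0$, so $\sigma>0$ by (3.2). Consider a coordinate $l$ with $\xi^i_l=0$ for some $i\in C\setminus C_0$. We have $e_l=0$, so $|u_l|\le\nu$. Moreover, $\varphi(w^i_l)u_l$ can be negative only if $|w^i_l|\le\varepsilon$. Thus $\varphi(w_l^i)u_l\ge-\varepsilon^{p-1}\nu$. Also,
$$1-\langle D(e),u\rangle\ge1-(1-\nu^p)^{1/p}\ge\nu^p/p.$$
Now (3.3) and (3.5) give $\nu^p+\rho\lesssim\theta+\varepsilon^{p-1}\nu$. By Young's inequality, $\rho\lesssim\theta+\varepsilon^p$. The claim follows since $\varepsilon^p=o(\rho)$.

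**Claim 3.** *Let $p>2$. If $e\notin K$, then $\rho\lesssim\theta$. If $e\in K$, then*
$$\|Hy\|^2+\rho^p\lesssim\varepsilon^2+\rho\theta.\tag{3.6}$$

Since $\|H_iw^i\|\lesssim\|Hy\|+\varepsilon$, Lemma 2.1 gives
$$\Phi=Hy+O(\varepsilon+\rho\|Hy\|+\rho^{p-1})\tag{3.7}$$
and, uniformly in $v\in K$,
$$\langle\Phi,v\rangle=\rho^{p-1}\langle\Psi,v\rangle+\|v\|\big(o(\rho^{p-1})+O(\|Hy\|^2+\varepsilon^2)\big).\tag{3.8}$$
If $e\notin K$, then (3.7) gives $\langle\Phi,u\rangle\gtrsim\rho$, and (3.3) applies.

If $e\in K$, then $\langle\Psi,e\rangle>0$ by (3.4). Write $u=u_K+u_\perp$ with $u_K\in K$ and $u_\perp\perp K$. Then $u_K\to e$ and $\|u_\perp\|\asymp\|Hy\|/\rho\to0$. Pair (3.7) with $u_\perp$ and apply (3.8) to $u_K$. For some $c>0$ this yields
$$\langle\Phi,u\rangle\ge c\Big(\frac{\|Hy\|^2}\rho+\rho^{p-1}\Big)-O\Big(\frac{\varepsilon\|Hy\|}\rho+\|Hy\|^2+\varepsilon^2\Big).$$
Multiplying by $\rho$ and using (3.3) and Young's inequality, we get (3.6).

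Claims 2 and 3 give $\rho^{p+1}\lesssim\varepsilon^\beta$ in every case. So the order $\beta/(p+1)$ cannot fail.

Assume from now on that $C$ is not critical. Then $\theta=0$, and the two claims force $p>2$ and $e\in K$.

**Claim 4.** *One has $\rho^{p-1}\lesssim\varepsilon^2+\min\{\varepsilon^q,(\varepsilon/\rho)^p\}$. If $n=2$, then $\rho^{p-1}\lesssim\varepsilon^2$.*

By (3.6), $\|Hy\|\lesssim\varepsilon$ and $\rho^{p-1}\le\rho^{p/2}\lesssim\varepsilon$. Hence $\|\Phi\|\lesssim\varepsilon$ by (3.7). Taking $v=e$ in (3.8) gives
$$\rho^{p-1}\lesssim|\langle\Phi,e\rangle|+\varepsilon^2.$$
If $C_0=\emptyset$, then $\Phi=0$ and we are done.

Otherwise $|C_0|=1$ and $\Phi=\sigma(\varphi(e)-\varphi(u))$. Reading the bound $\|\Phi\|\lesssim\varepsilon$ coordinatewise, we find that $u_l-e_l=O(\varepsilon)$ whenever $e_l\ne0$, and that $\nu^p\lesssim\varepsilon^q$. By (2.1), $0\le\langle\Phi,e\rangle\lesssim\varepsilon^2+\nu^p$. Therefore
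$$\rho^{p-1}\lesssim\varepsilon^2+\nu^p\lesssim\varepsilon^2+\varepsilon^q.\tag{3.9}$$

For the second bound, let $F$ be the range of $Z_e$. Let $v$ be the orthogonal projection of $u-e$ onto $F\cap K$, and put $\zeta=\|u-e-v\|$. Since $F$ and $K$ are linear subspaces,
$$\zeta\lesssim\operatorname{dist}(u-e,F)+\operatorname{dist}(u-e,K)\lesssim\varepsilon/\rho.$$
As $v\in F$, we have
$$\nu^p=\langle\varphi(Z_eu),u-e\rangle=\langle\varphi(Z_eu),u-e-v\rangle-\sigma^{-1}\langle\Phi,v\rangle.$$
Since $v\in K$ and $v\to0$, (3.8) shows that the last term is $o(\rho^{p-1}+\varepsilon^2)$. The preceding term is $O(\nu^{p-1}\zeta)$. Young's inequality and the first estimate in (3.9) now give $\rho^{p-1}\lesssim\varepsilon^2+\zeta^p$. This proves the first assertion.

Let $n=2$. If $F\ne\{0\}$, then $e$ lies on a coordinate axis. A vector $\xi^i$ with two nonzero coordinates would have $e\notin\ker H_i=\mathbb R\xi^i$. So all $\xi^i$ lie on the axes, and $K=\mathbb R^2$. Thus $F\subset K$ in every case. Hence $\zeta\lesssim\varepsilon$, which proves the second assertion.

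By Claim 4, each term of the sequence satisfies either $\rho\lesssim\varepsilon^{2/(p-1)}$, or both $\rho\lesssim\varepsilon^{p/(p-1)^2}$ and $\rho\lesssim\varepsilon^{p/(2p-1)}$. For $n=2$ the first alternative always holds. In view of (1.1), $\rho\lesssim\varepsilon^{\alpha(p,n)}$, so this order cannot fail either. □

## 4. Upper Hölder continuity of the map S(.)

**Theorem 4.1.** *Let $1<p<\infty$ and $\bar a\in\mathbb R^{nm}$.*

(a) *If the demand points of $\bar a$ are pairwise distinct, or more generally if no optimal clustering at $\bar a$ has a critical cluster, then $\mathbf S$ is upper Hölder of order $\alpha(p,n)$ at $\bar a$. For $p=2$ it is thus upper Lipschitz at $\bar a$.*

(b) *At every $\bar a$, the map $\mathbf S$ is upper Hölder of order $\min\{p,2\}/(p+1)$.*

(c) *Fix $p$, $n\ge2$ and $k\ge1$. As statements about all $m$, weights and data, (a) and (b) hold with no larger order in $(0,1]$. For (a), this remains true for pairwise distinct demand points with unit weights.*

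*Proof of* (a) *and* (b). The finitely many functions $v_P$ are Lipschitz. So, for $a$ near $\bar a$, each clustering that is optimal at $a$ is optimal at $\bar a$. By (2.5), every $y\in\mathbf S(a)$ then lies in a set $M(P,a)$ with $M(P,\bar a)\subset\mathbf S(\bar a)$. Apply Theorem 3.1 to each cluster of $P$. □

**Corollary 4.2.** *The map $\mathbf S$ is upper semicontinuous at $\bar a$ if and only if $\bar a$ has at least $k$ sites.*

Here upper semicontinuity means, as in [5], that every open set containing $\mathbf S(\bar a)$ contains $\mathbf S(a)$ for all $a$ near $\bar a$.

*Proof.* If there are at least $k$ sites, then $\mathbf S(\bar a)$ is compact by Remark 2.3 and (2.5), and Theorem 4.1(b) applies.

Otherwise $v(\bar a)=0$, and $\mathbf S(\bar a)$ lies in the open set $V=\{x\mid f(x,\bar a)<1/(1+\|x\|)\}$. Translate all demand points by an arbitrarily small nonzero vector. Put one facility at each translated site and the remaining facilities sufficiently far away. This is a solution of the perturbed problem outside $V$. □

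Part (c) follows from three examples with $k=1$. In two of them we prescribe the displaced solution and then construct the data with the next lemma.

**Lemma 4.3.** *Let $n=2$ and $N(e)=1$. Suppose that $\Phi\to0$, with $\Phi\neq0$ and $\langle\Phi,e\rangle\gtrsim\|\Phi\|$. Then there are eventually vectors $e',e''$ with $N(e')=N(e'')=1$,*
$$D(e')+D(e'')=2D(e)-\Phi,\qquad\|e'-e\|+\|e''-e\|\lesssim\|\Phi\|^{1/r},$$
*where $r=2$ if both coordinates of $e$ are nonzero, and $r=p$ otherwise.*

*Proof.* The gradient of $N_*$ at $D(e)$ is $e$, so $N_*(D(e)-\Phi/2)<1$ eventually. Every interior point of a planar convex body is the midpoint of a chord, as one sees by rotating a chord through it by the angle $\pi$. This gives $e'$ and $e''$.

The nonnegative numbers $1-\langle D(e'),e\rangle$ and $1-\langle D(e''),e\rangle$ add up to $\langle\Phi,e\rangle$. In particular, $e',e''\to e$. Furthermore,
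$$1-\langle D(e'),e\rangle=\sum_{l=1}^2\Big(\frac{|e_l|^p}p+\frac{|e_l'|^p}q-\varphi(e'_l)e_l\Big).$$
The $l$-th term is comparable to $|e_l'-e_l|^2$ if $e_l\ne0$, and equals $|e_l'|^p/q$ if $e_l=0$. In the latter case, the other coordinate of $e'-e$ is $O(|e_l'|^p)$ because $N(e')=1$. The same applies to $e''$. □

**Example 4.4.** Let $p>2$ and $e=2^{-1/p}(1,1)$. Take the six points $\pm(1,0)$, $\pm e$, $\pm2e$ with unit weights. The unique solution is $0$.

For small $t>0$, put $y=te$ and
$$\Phi=D(y-(1,0))+D(y+(1,0))=\big(O(t^p),\,(2+o(1))(2^{-1/p}t)^{p-1}\big).$$
Take $e',e''$ from Lemma 4.3. Replace $-e$ by $y-(1+t)e'$ and $-2e$ by $y-(2+t)e''$. The gradient of the new objective at $y$ is $\Phi-2D(e)+D(e')+D(e'')=0$. So a perturbation of size $O(t^{(p-1)/2})$ moves the solution to $te$. No order above $2/(p-1)$ is possible.

**Example 4.5.** Let $p>2$. Take the four points $(0,0,0)$, $(1,0,0)$, $\pm(0,1,1)$ with unit weights. At the origin, $\sigma=1$ and $R=(1,0,0)$, so the origin is the unique solution.

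Add $(0,\varepsilon,-\varepsilon)$ to the last two points, where $\varepsilon\to0^+$. The new data are invariant under the isometry $(x_1,x_2,x_3)\mapsto(x_1,-x_3,-x_2)$. Their unique solution therefore has the form $y=(t,h,-h)$, and $y\to0$.

The new vector $R$ at the origin has first coordinate $1$ and a nonzero second coordinate. Hence $N_*(R)>1$ and $y\ne0$. Condition (2.3) gives $D(y)\to(1,0,0)$, so $t>0$ and $\tau=h/t\to0$. With $\eta=\varepsilon-h$, the objective at $y$ is
$$(t^p+2|h|^p)^{1/p}+\big((1-t)^p+2|h|^p\big)^{1/p}+2\big(t^p+(1+\eta)^p+(1-\eta)^p\big)^{1/p}.$$
Setting its derivatives in $t$ and $h$ to zero, we find
$$\frac2q|\tau|^p=(2^{1/p}+o(1))\,t^{p-1},\qquad\varphi(\tau)=\big(2^{1/p}(p-1)+o(1)\big)\eta.$$
Thus $h$ and $\eta$ have the same sign, which is positive since $h+\eta=\varepsilon$. Consequently
$$\varepsilon=t\tau+\eta\asymp t^{(2p-1)/p}+t^{(p-1)^2/p}.$$
No order above $\max\{p/(2p-1),\,p/(p-1)^2\}$ is possible.

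**Example 4.6.** Let $\bar a^1=\bar a^2=0\in\mathbb R^2$ and $s_1=s_2=1$. Choose the other data as follows.

- For $p\ge2$, take $\bar a^3=(1,0)$, $\bar a^4=(0,1)$, $s_3=s_4=2^{1/p}$, and put $e=2^{-1/p}(1,1)$.
- For $p<2$, take $\bar a^3=(1,1)$, $\bar a^4=(1,-1)$, $s_3=s_4=2^{1/q}$, and put $e=(1,0)$.

In both cases $R=2D(e)$ at the origin, which is the unique solution. For small $t>0$, let
$$\Phi=\sum_{i=3}^4s_i\big(D(te-\bar a^i)+D(\bar a^i)\big).$$
By symmetry and Lemma 2.1, $\Phi$ is a positive multiple of $e$. Its norm is comparable to $t^{p-1}$ if $p\ge2$, and to $t$ if $p<2$.

Take $e',e''$ from Lemma 4.3, and put $a^1=t(e-e')$ and $a^2=t(e-e'')$. By (2.3), $te$ solves the new problem. The perturbation has size $O(t^{(p+1)/\beta})$, so no order above $\beta/(p+1)$ is possible.

*Proof of Theorem 4.1*(c). Appending zero coordinates preserves (2.3), so the examples embed in higher dimensions. They prove (c) for $k=1$.

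For $k>1$, add $k-1$ demand points of unit weight, far from each other and from the original points. For all small perturbations, an optimal clustering then consists of the original cluster and $k-1$ singletons. The displacement of the solutions is unchanged. □

## 5. Upper Lipschitz continuity of the map S(.)

We now show that a critical cluster in an optimal clustering always destroys the Lipschitz estimate. A perturbation that displaces the facility of this cluster could make another clustering cheaper, and the proof has to prevent this.

**Theorem 5.1.** *If an optimal clustering at $\bar a$ has a critical cluster, then $\mathbf S$ is not upper Lipschitz at $\bar a$. For $p=2$, its best upper Hölder order at such a point is exactly $2/3$.*

*Consequently, if $\alpha(p,n)=1$, then $\mathbf S$ is upper Lipschitz at $\bar a$ if and only if no optimal clustering at $\bar a$ has a critical cluster.*

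Call a clustering *unsplit* if coinciding demand points of $\bar a$ belong to the same cluster. We shall move each demand point toward its facility. A radial deformation in the opposite direction was used for $k$-means by Le Gouic and Paris [10].

**Lemma 5.2.** *Suppose that $\bar a$ has at least $k$ sites. Let $P$ be an unsplit optimal clustering, and let $\bar x\in M(P,\bar a)$. Put $a_\lambda^i=(1-\lambda)\bar a^i+\lambda\bar x^j$ for $i\in P_j$. There is $\kappa>0$ such that*
$$v_Q(a_\lambda)\ge(1-\lambda)v(\bar a)+\kappa\lambda\qquad(0\le\lambda\le1)$$
*for every unsplit clustering $Q$ that is not a reordering of $P$.*

*Proof.* Merging coinciding points and adding their weights, we may assume that the demand points are pairwise distinct. It suffices to treat one $Q$ at a time. If $Q$ is not optimal, the assertion follows from $v_Q(a_\lambda)\ge v_Q(\bar a)-\lambda v(\bar a)$.

Let $Q$ be optimal. Choose $z\in M(Q,\bar a)$, and choose vectors $\omega^i$ satisfying (2.3) in each cluster of $Q$. Write $x(i)=\bar x^j$ for $i\in P_j$, and $z(i)=z^l$ for $i\in Q_l$. By (2.3), $v_Q(a)\ge\sum_is_i\langle\omega^i,a^i\rangle$ for every $a$, with equality at $\bar a$. Hence
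$$v_Q(a_\lambda)\ge(1-\lambda)v(\bar a)+\lambda\kappa_Q,\qquad\kappa_Q=\sum_is_i\big(N(\bar a^i-x(i))-\langle\omega^i,\bar a^i-x(i)\rangle\big)\ge0.$$
We assume that $\kappa_Q=0$ and show that $Q$ is a reordering of $P$.

Under this assumption, $\omega^i=D(\bar a^i-x(i))$ whenever $\bar a^i\ne x(i)$. So $x(i)$ and $z(i)$ always lie on a common closed ray from $\bar a^i$. Say that $i$ is of the *first kind* if $x(i)\in[\bar a^i,z(i)]$, and of the *second kind* otherwise. For an index of the second kind,
$$z(i)\in[\bar a^i,x(i)],\qquad z(i)\ne x(i),\qquad\omega^i=D(z(i)-x(i)).$$

We use the following fact.

(∗) *If $x$ is a nearest point of a finite set $X$ to $c$, and $w\in[c,x]$, then $x$ is a nearest point of $X$ to $w$. It is the only one if $w\ne c$.*

Indeed, for $x'\in X$,
$$N(c-w)+N(w-x)=N(c-x)\le N(c-x')\le N(c-w)+N(w-x').$$
If equality holds throughout and $w\neq c$, strict convexity of the norm gives $x'=x$.

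**Claim 5.** *The indices of the second kind in $Q_l$ all have the same $x(i)$, and $Q_l$ contains an index of the first kind.*

By (∗), for each such index $x(i)$ is a nearest facility of $\bar x$ to $z^l$. Among two such indices, one has $\bar a^i\ne z^l$, so this nearest facility is unique. Thus the corresponding vectors $\omega^i$ are equal and nonzero. Since $Q_l\neq\emptyset$ and $\sum_{i\in Q_l}s_i\omega^i=0$, the claim follows.

**Claim 6.** *After reordering $Q$, every index of the first kind in $Q_l$ has $x(i)=\bar x^l$, and $z^l$ is a nearest facility of $z$ to $\bar x^l$.*

If $i\in Q_l$ is of the first kind, then by (∗) $z^l$ is a nearest facility of $z$ to $x(i)$. It is the only one unless $\bar a^i=x(i)$. The demand points are distinct, and so are the facilities of $z$. Hence two indices of the first kind in different clusters cannot have the same $x(i)$.

The $k$ sets $\{x(i)\mid i\in Q_l\text{ is of the first kind}\}$ are therefore nonempty, pairwise disjoint subsets of $\{\bar x^1,\dots,\bar x^k\}$. So they are singletons, which proves the claim.

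Finally, suppose that $i\in Q_l$ is of the second kind and $x(i)=\bar x^j$ with $j\ne l$. The point $z^l$ is strictly closer to $\bar a^i$ than every facility of $\bar x$, so $z^l\ne\bar x^l$. By Claims 5 and 6, the vectors $\omega^{i'}$, $i'\in Q_l$, take the two values $D(\bar x^l-z^l)$ and $-D(\bar x^j-z^l)$. Their weighted sum is zero, so $\bar x^l$ and $\bar x^j$ lie on the same ray from $z^l$.

Since $\bar x^j$ is a nearest facility of $\bar x$ to $z^l$, we get $\bar x^j\in[\bar x^l,z^l]\setminus\{\bar x^l\}$. By (∗), $z^l$ is the only nearest facility of $z$ to $\bar x^j$. But $z^j\ne z^l$ is also one, by Claim 6. This contradiction shows that $Q_l\subset P_l$ for every $l$, so $Q=P$. □

*Proof of Theorem 5.1.* Let $P$ be optimal at $\bar a$, with $C=P_1$ critical. We may assume $M(C,\bar a)=\{0\}$. In the notation (2.4), $R=\sigma D(e)$ for some $e$ with $N(e)=1$.

Since $v(\bar a)>0$, there are more than $k$ sites, and Remark 2.3 applies. In particular, in every clustering active at a point of $M(P,\bar a)$, the first cluster contains all demand points at the origin.

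**Claim 7.** *Let $x\in M(P,\bar a)$, and let $Q$ be active at $(x,\bar a)$. Put $R_Q=\sum_{i\in Q_1\setminus C_0}s_iD(\bar a^i)$. If $Q_1\ne C$, then $\langle R_Q,e\rangle<\sigma$.*

Take $i$ in the symmetric difference of $Q_1$ and $C$. Moving only $i$ to its cluster in $Q$ turns $P$ into another active clustering. Therefore
$$N_*\big(\sigma D(e)\pm s_iD(\bar a^i)\big)\le\sigma,$$
with the plus sign if $i\notin C$ and the minus sign if $i\in C$. The vector $\sigma D(e)$ is the only maximizer of $\langle\cdot,e\rangle$ on the $N_*$-ball of radius $\sigma$. Hence
$$\pm\langle D(\bar a^i),e\rangle<0.\tag{5.1}$$
Multiplying by $s_i$ and summing proves the claim.

Two coinciding demand points cannot lie one inside and one outside $C$. Exchanging them would give an active clustering for which (5.1) holds with both signs. Every other group of coinciding points can be gathered into the cluster of one of its members without losing optimality. So we may assume that $P$ is unsplit.

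Take $\bar x$, $a_\lambda$ and $\kappa$ as in Lemma 5.2. Choose $i_0\in C_0$ and put $s=s_{i_0}$, so that $0<s<\sigma$. Choose $d\perp e$ with $N(d)=1$. For small $\tau>0$, put $\lambda=3s\tau/\kappa$. Let $a(\tau)$ be obtained from $a_\lambda$ by moving the point with index $i_0$ from $0$ to $\tau d$. Then $\|a(\tau)-\bar a\|\lesssim\tau$. Choose $y=y(\tau)\in\mathbf S(a(\tau))$.

**Claim 8.** *After reordering the facilities of $y$, one has $\operatorname{dist}(y,M(P,\bar a))\to0$, and $y^1\in M(C,a(\tau))$ for small $\tau$.*

The functions $f(\cdot,a(\tau))$ and $f(\cdot,a_\lambda)$ differ by at most $s\tau$. Hence
$$f(y,a_\lambda)\le f(\bar x,a_\lambda)+2s\tau<(1-\lambda)v(\bar a)+\kappa\lambda.$$
Some unsplit clustering is active at $(y,a_\lambda)$. By Lemma 5.2 it is $P$, after reordering. Then $f_P(y,\bar a)\to v(\bar a)$, and coercivity of $f_P(\cdot,\bar a)$ gives the first assertion.

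Thus $y^1\to0$, while the other facilities stay away from $0$ by Remark 2.3. So $P$ is also active at $(y,a(\tau))$, which gives the second assertion.

**Claim 9.** *With $\rho=N(y^1)$, one has $\rho/\tau\to\infty$ and $y^1/\rho\to e$. If $p=2$, then $\rho\gtrsim\tau^{2/3}$.*

Let $B(w)=N(w)-\langle D(e),w\rangle$. This function is nonnegative and positively homogeneous, and it vanishes only on the ray $\mathbb R_+e$. The contraction does not change $D(\bar a^i)$ for $i\in C\setminus C_0$. Therefore, up to an additive constant, $g_C(w,a(\tau))$ equals
$$G(w)=(\sigma-s)B(w)+sB(w-\tau d)+r_\tau(w),$$
where $0\le r_\tau(w)\lesssim\|w\|^\beta$ uniformly for small $w$ and $\tau$. If $t\to0$ and $\tau=o(t)$, the Hölder continuity of $D$ gives
$$G(y^1)\le G(te)\lesssim\tau^\beta t^{1-\beta}+t^\beta.\tag{5.2}$$
Taking $t=\tau^\gamma$ with $1/\beta<\gamma<1$, we get $G(y^1)=o(\tau)$.

The numbers $B(w)$ and $B(w-d)$ never vanish together. By homogeneity and compactness, $G(w)\gtrsim\tau$ on $\{w\mid N(w)\le L\tau\}$ for each fixed $L$. Hence $\rho/\tau\to\infty$. Passing to the limit in (2.3), we obtain $\sigma D(y^1)\to R$, that is, $y^1/\rho\to e$.

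If $p=2$, then $B(w)\ge\langle d,w\rangle^2/(2\|w\|)$ for $w\neq0$. One of the numbers $|\langle d,y^1\rangle|$ and $|\langle d,y^1-\tau d\rangle|$ is at least $\tau/2$. So $G(y^1)\gtrsim\tau^2/\rho$. Comparing this with (5.2) for $t=\tau^{2/3}$ gives $\rho\gtrsim\tau^{2/3}$, and the claim is proved.

It remains to show that $\operatorname{dist}(y,\mathbf S(\bar a))\gtrsim\rho$. Suppose not. Along a sequence $\tau\to0$ there are then a fixed optimal clustering $Q$ and points $x\in M(Q,\bar a)$ with $\|x-y\|=o(\rho)$. By Claim 8, we may assume that $x$ converges to a point of $M(P,\bar a)\cap M(Q,\bar a)$. The clustering $Q$ is active at that point, and both $0$ and $x^1$ belong to $M(Q_1,\bar a)$. By convexity,
$$0=g_{Q_1}(x^1,\bar a)-g_{Q_1}(0,\bar a)\ge\sigma N(x^1)-\langle R_Q,x^1\rangle.$$
Since $x^1/\rho\to e$, it follows that $\langle R_Q,e\rangle\ge\sigma$. Claim 7 gives $Q_1=C$. But then $x^1=0$, a contradiction.

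By Claim 9, $\mathbf S$ is not upper Lipschitz at $\bar a$, and for $p=2$ no order above $2/3$ is possible. The remaining assertions follow from Theorem 4.1. □

## 6. Calmness of the map S₁(.)

Theorem 3.1 also gives rates for local solutions.

**Theorem 6.1.** *Let $\bar x\in\mathbf S_1(\bar a)$. Put $\gamma=\alpha(p,n)$ if no clustering active at $(\bar x,\bar a)$ has a critical cluster, and $\gamma=\beta/(p+1)$ otherwise.*

(a) *The map $\mathbf S_1$ is calm of order $\gamma$ at $(\bar a,\bar x)$.*

(b) *If only one clustering is active at $(\bar x,\bar a)$, and each of its nonempty clusters is non-collinear, then $\operatorname{dist}(\bar x,\mathbf S_1(a))\lesssim\|a-\bar a\|^\gamma$ for $a$ near $\bar a$.*

*Proof.* (a) Let $\bar x$ minimize $f(\cdot,\bar a)$ on an open neighborhood $U$. Take $(a,y)$ near $(\bar a,\bar x)$ with $y\in\mathbf S_1(a)$, and let $P$ be active at $(y,a)$. By continuity, $P$ is active at $(\bar x,\bar a)$. Hence $y\in M(P,a)$ and $\bar x\in M(P,\bar a)$.

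Theorem 3.1 gives $x\in M(P,\bar a)$ with $\|x-y\|\lesssim\|a-\bar a\|^\gamma$. If the neighborhoods are small enough, $x\in U$. Moreover,
$$f(x,\bar a)\le f_P(x,\bar a)=f(\bar x,\bar a).$$
So $x$ also minimizes $f(\cdot,\bar a)$ on $U$, and $x\in\mathbf S_1(\bar a)$.

(b) Let $P$ be the active clustering. Then $f=f_P$ near $(\bar x,\bar a)$. Choose $x^j\in M(P_j,a)$ if $P_j\ne\emptyset$, and put $x^j=\bar x^j$ otherwise. By Theorem 3.1, $\|x-\bar x\|\lesssim\|a-\bar a\|^\gamma$. Since $x$ minimizes $f_P(\cdot,a)$, it belongs to $\mathbf S_1(a)$ for $a$ near $\bar a$. □

The construction in (b) is that of [5, Theorem 5.1]. The hypotheses of that theorem imply those of (b), by property (a) in its proof, and they give $\gamma=1$. The inner semicontinuity proved there therefore holds with a linear rate.

## 7. Conclusions

For pairwise distinct demand points, the global solution map of the Euclidean multi-source Weber problem is upper Lipschitz. For $\ell_p$ distances, $1<p<\infty$, this remains true for all such data exactly up to $p=3$ in the plane and up to $p=(3+\sqrt5)/2$ in higher dimensions. The best exponents beyond these values are given by $\alpha(p,n)$. Up to these thresholds, and with coinciding demand points allowed, a critical cluster in an optimal clustering is the only obstruction to the upper Lipschitz property.

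Two questions are left open.

1. When $\alpha(p,n)<1$, what is the best exponent at each individual data set?
2. For which Minkowski gauges is the global solution map upper Lipschitz at all data sets with pairwise distinct demand points?
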